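# Choosing What to Relearn: Sharp Limits on Negative Free-Lunch Learning in Linear Networks with Gaussian Associations

Claude

*Autonomous unpublished manuscript*

## Abstract

Relearning some forgotten associations can improve recall of the others, an effect known as free-lunch learning (FLL). Stone and Jupp proved that if the weights of a linear network decay towards zero, then relearning a subset fixed in advance almost always makes recall of the others worse. Here, we ask how far this result extends to all subsets at once. We consider a network with $n$ inputs and $K$ outputs which stores $m\le n$ independent Gaussian associations, with $m\to\infty$. For one output the extension is false: an explicit choice of half the associations yields FLL at every limiting load $m/n\to\alpha\in(0,1]$. For fixed $K$ and $0<\alpha<1$, if a best-chosen fraction $\varepsilon$ is left unrelearned, then its error is multiplied by a factor of order exactly $\varepsilon^{2/K}$. With enough outputs the extension becomes true, and we locate two sharp thresholds. If $K\to\infty$ and $Km/n\to\lambda$, then the threshold for every half to be harmful is $\lambda=16P_*^2\approx9.32$, where $P_*$ is the Parisi constant of spin glass theory. If $m/n\to\alpha\in(0,1]$, then the threshold for every nonempty proper subset to be harmful is $K=2\ln m/\ln(1+\alpha/4)$.

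## Author Summary

A tutor who has time to revise only part of a forgotten course will choose that part with care. The existing theory of free-lunch learning leaves no room for such a choice, and concludes that partial revision after synaptic decay damages the rest of the material. We prove that, in the same model with Gaussian associations, a tutor who knows the material can reverse this outcome. This ability is lost if the network has sufficiently many output units, because a single choice must then serve all of them. In two limiting regimes, we find how many output units this takes.

## Introduction

Recovery of unpractised memories after practice on other memories has been observed in neural network models [1], in human subjects [2], and more recently in deep networks which were meant to have unlearned part of their training data [3]. Stone and Jupp gave a mathematical account for linear networks. If forgetting is caused by isotropic drift of the weights, then relearning a subset $A_2$ of the associations tends to reduce the error on the remaining subset $A_1$ [4]. If it is caused by decay, then the probability of a reduction is only $O(1/n)$, for Gaussian associations and subsets of size proportional to $n$ [5].

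In both studies, the division into $A_1$ and $A_2$ is independent of the associations themselves. However, there are exponentially many divisions, and a bound of $O(1/n)$ for each leaves open whether any of them yields FLL. The assertion that decay prevents recovery would be much stronger if it held for all divisions simultaneously. Here, we give examples which show that this stronger assertion can fail, and bounds which show when it holds.

The number of output units turns out to be decisive. In [5], a network with several outputs is treated as several networks with one output. This is valid for a fixed subset, but not for a chosen subset, because the same choice is imposed on every output.

The choice of items for retraining was studied by Plaut [6], in simulations of damaged networks with semantically related items. Theories of data pruning [7] assume that targets follow a learnable rule. Theories of data selection for least squares [8–10] compare a fit on selected examples with the best fit to the whole data set. In contrast, our targets are independent of the inputs, and the whole set is fitted exactly. We know of no earlier analysis of the best subset in this setting. The closest mathematical precedent for our Theorem 3 is the appearance of the Parisi constant in the extremal cuts of sparse random graphs [11].

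### Definition of Performance Error

The $m$ associations have inputs $x_i\in\mathbb R^n$ and targets $d_i\in\mathbb R^K$, which form the rows of matrices $X$ and $D$. **Throughout, $m\le n$, and all entries of $X$ and $D$ are independent standard Gaussian variables**, as in the simulations of [5]. Learning yields any $n\times K$ weight matrix $W_0$ with $XW_0=D$. Decay replaces it by

$$W_1=rW_0,\qquad r\ne1.$$

Forgetting means decay unless we say otherwise. In Theorem 3 we also consider drift, $W_1=W_0+\Xi$, where $\Xi$ is independent of $(X,D)$ and has independent $N(0,1/n)$ entries. A different variance would merely rescale all errors.

Let $S$ index the $n_2$ relearned associations, and let its complement $T$ index the other $n_1=m-n_2$. Subscripts $S$ and $T$ select rows. As in [5], relearning is the delta rule run to convergence, so that

$$W_2=W_1+X_S^+(D_S-X_SW_1),\qquad X_S^+=X_S^\top(X_SX_S^\top)^{-1}.$$

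With $\|\cdot\|$ denoting the Euclidean or Frobenius norm, put

$$E_{\rm pre}=\|D_T-X_TW_1\|^2,\qquad E_{\rm post}=\|D_T-X_TW_2\|^2,$$

$$\delta(S)=E_{\rm pre}-E_{\rm post},\qquad \rho(S)=E_{\rm post}/E_{\rm pre}.$$

FLL occurs if $\delta(S)>0$, or equivalently if $\rho(S)<1$. The set $S$ may depend on $(X,D)$, but the network is retrained only on the associations in $S$. A *half* is a set of size $m/2$, and $m$ is even whenever halves are discussed.

## Results

All limits are taken as $m\to\infty$. Random variables converge in probability, and "with high probability" means with probability tending to 1. Proofs are in the Methods section.

### Theoretical Results

Theorems 1 and 2 show what can be gained by choosing $S$. Theorems 3 and 4 show when nothing can be gained.

For $K=1$, consider the following rule. Form the Hebbian sum

$$h=\sum_{i:\,|d_i|>1}d_ix_i. \tag{1}$$

Among the associations with $|d_i|\le1$, relearn the $m/2$ for which $\operatorname{sign}(d_i)\,x_i\cdot h$ is largest. There are enough such associations with high probability.

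### Theorem 1

*If $K=1$ and $m/n\to\alpha\in(0,1]$, then the half chosen by this rule satisfies*

$$\rho(S)\to\rho_\alpha\le1-0.04\sqrt\alpha,$$

*where $\rho_\alpha$ is given explicitly by Equations 9 and 10.*

The effect is much larger if fewer associations are left out.

### Theorem 2

*Fix $K$ and $\alpha\in(0,1)$. There is a constant $C=C(K,\alpha)$ such that, if $m/n\to\alpha$ and $n_1/m\to\varepsilon\in(0,1)$, then with high probability*

$$(\varepsilon/e)^{2/K}\le\min_{|T|=n_1}\rho(S)\le C\varepsilon^{2/K}.$$

*A subset which satisfies the upper bound can be found by one matrix inversion, a matrix product and sorting.*

Thus, for small $\varepsilon$, about $\varepsilon m$ associations recover almost completely without being relearned.

To state the next result, let the $g_{ij}$ be independent standard Gaussian variables, and define

$$P_*=\lim_{m\to\infty}m^{-3/2}\,\mathrm E\max_\sigma\sum_{i<j}g_{ij}\sigma_i\sigma_j, \tag{2}$$

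where $\sigma\in\{-1,1\}^m$ and $\sum_i\sigma_i=0$. This limit exists and equals the ground state constant of the Sherrington–Kirkpatrick model, which is given by Parisi's formula ([12] and Section 2 of [11]). Numerically, $P_*\approx0.7632$.

### Theorem 3

*Suppose that $K\to\infty$, at any rate, and that $Km/n\to\lambda\in(0,\infty)$. The maximum (upper sign) and the minimum (lower sign), over all halves $S$, of*

$$\frac{\delta(S)}{(1-r)^2m}\quad\text{converge to}\quad-\frac\lambda4\pm P_*\sqrt\lambda\qquad\text{under decay},$$

*and those of*

$$\frac{\delta(S)}{m}\quad\text{converge to}\quad\frac\lambda4\pm P_*\sqrt\lambda\qquad\text{under drift}.$$

Therefore, if $\lambda>16P_*^2$ then, with high probability, every half is harmful after decay and every half is helpful after drift. If $\lambda<16P_*^2$, then both mechanisms admit both helpful and harmful halves.

Theorem 3 concerns light loads, since its assumptions imply $m/n\to0$. The following bound has a larger constant, but covers every load and every $K$.

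### Corollary 1

*If $\liminf Km/n>32\ln2\approx22.2$ then, with high probability, $\delta(S)<0$ for every half $S$.*

This is a corollary of the estimate used for Theorem 4, which removes the restriction on the size of $S$.

### Theorem 4

*Suppose that $m/n\to\alpha\in(0,1]$. Fix $\eta\in(0,1)$, and put*

$$K_*=\frac{2\ln m}{\ln(1+\alpha/4)}.$$

*(a) If $K\ge(1+\eta)K_*$ then, with high probability, $\delta(S)<0$ for every nonempty proper subset $S$.*

*(b) If $1\le K\le(1-\eta)K_*$ then, with high probability, $\delta(\{j\})>0$ for some single association $j$.*

### Numerical Values

The table gives the limit of $E_{\rm post}/E_{\rm pre}$ for $K=1$, evaluated from Equations 6, 9 and 10. The last row has the proportions used in the simulations of [5].

| Load $\alpha$ | Half fixed in advance | Half chosen as in Theorem 1 |
|---|---|---|
| 1/4 | 1.143 | 0.922 |
| 1/2 | 1.333 | 0.911 |
| 1 | 2.000 | 0.953 |

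### The Geometry of Choosing

The following picture is informal, and is not used in the proofs. At light loads the inputs are nearly orthogonal, and

$$\frac{\delta(S)}{(1-r)^2}\approx\frac2n\sum_{i\in T,\,j\in S}(x_i\cdot x_j)(d_i\cdot d_j)-\frac{Kn_1n_2}{n}.$$

The second term is the interference found in [5]. The first is the weight of a cut in a graph whose vertices are the associations. It has mean zero for a fixed cut, but can be made large by separating pairs whose input overlap and target overlap have the same sign. The edge weights grow like $\sqrt K$, whereas the interference grows like $K$, so that interference eventually prevails.

## Discussion

For Gaussian associations, the negative FLL result of [5] cannot be extended to all subsets in the one-output network for which it was proved. It can be extended in networks with many outputs, and Theorems 3 and 4 give the exact thresholds in their respective regimes.

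The sizes of these effects differ. In Theorems 1 and 2, a fixed fraction of the error can be removed. In Theorem 3, both the gain and the interference are of order $1/K$ relative to $E_{\rm pre}$. Theorem 4 concerns only the sign of $\delta$.

The tutor needs to know the associations, but not the weights. Indeed, $\rho(S)$ does not depend on $r$, and is unchanged even if $r=0$. Information about $A_1$ therefore reaches the network through the choice of $A_2$. Consequently, if the division into subsets depends on the material, then an observation of FLL need not be evidence for drift, or even for a surviving memory trace. This does not affect experiments in which the division is randomised.

We have not found the best half at a fixed positive load. For $K=1$ at capacity, its error ratio lies asymptotically between $1/16$ (by Equation 11, summed over at most $2^m$ halves) and $0.953$. Nor have we given an efficient method of finding helpful halves all the way up to $16P_*^2$.

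## Methods

We first express $\delta$ as a quadratic form. We then analyse the two selection rules, compare the quadratic form with a spin glass, and finally bound the probability of FLL for subsets of every size.

We use the following standard facts. A Gaussian matrix has independent $N(0,1)$ entries, and $\|\cdot\|_{\rm op}$ is the operator norm.

**(G1)** The singular values of a $p\times q$ Gaussian matrix, $p\le q$, all lie within $\sqrt p+u$ of $\sqrt q$, except with probability at most $2e^{-u^2/2}$ [13].

**(G2)** If $0\le a_i\le a$ and $g_1,\dots,g_N$ are independent $N(0,1)$, then $|\sum a_i(g_i^2-1)|\le2a(\sqrt{Nx}+x)$, except with probability at most $2e^{-x}$ [14].

**(G3)** Let $M$ be a $p\times q$ Gaussian matrix, $p\le q$. For fixed $y$, the variable $y^\top(MM^\top)^{-1}y$ is distributed as $\|y\|^2/\chi^2_{q-p+1}$. If $M'$ is an independent $p\times t$ Gaussian matrix, then $\det(MM^\top)/\det(MM^\top+M'M'^\top)$ is distributed as a product of independent $\mathrm{Beta}((q-i+1)/2,\,t/2)$ variables, $i=1,\dots,p$ [15].

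**(G4)** A locally Lipschitz function $\psi$ of a standard Gaussian vector satisfies $\operatorname{var}\psi\le\mathrm E\|\nabla\psi\|^2$ [16].

### Performance Errors

Put $G=XX^\top/n$, and

$$B_S=X_TX_S^+=G_{TS}G_{SS}^{-1}.$$

If $R=D-XW_1$, then the residual on $T$ after relearning is $R_T-B_SR_S$. Hence, with blocks in the order $(T,S)$,

$$\delta(S)=\operatorname{tr}(R^\top Q_SR),\qquad Q_S=\begin{pmatrix}0&B_S\\B_S^\top&-B_S^\top B_S\end{pmatrix}. \tag{3}$$

Under decay, $R=(1-r)D$. We divide all errors by $(1-r)^2$ from now on, so that

$$E_{\rm pre}=\|D_T\|^2,\qquad E_{\rm post}=\|D_T-B_SD_S\|^2. \tag{4}$$

For fixed $S$, the matrix $X_S^\top(X_SX_S^\top)^{-1/2}$ has orthonormal columns. Therefore $Z_S=X_TX_S^\top(X_SX_S^\top)^{-1/2}$ is an $n_1\times n_2$ Gaussian matrix independent of $X_S$, and

$$B_S=n^{-1/2}Z_SG_{SS}^{-1/2},\qquad G_{TS}=n^{-1/2}Z_SG_{SS}^{1/2}. \tag{5}$$

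Given $(X_S,D_S)$, each column $u$ of $X_S^+D_S$ yields $X_Tu\sim N(0,\|u\|^2I)$, independently of $D_T$. By (G3), $\|u\|^2$ is distributed as $\chi^2_{n_2}/\chi^2_{n-n_2+1}$. Thus, for fixed $K$ and a subset fixed in advance, with $n_1\to\infty$ and $n_2/n\to\alpha_2\in(0,1)$,

$$\rho(S)\to1/(1-\alpha_2). \tag{6}$$

### Choosing a Half

Let $K=1$, write $d$ for $D$, and put $L=\{i:|d_i|>1\}$. Note that $L\subset T$. If $\Pi$ is the projection orthogonal to $d_L$, then

$$X_L=d_Lh^\top/\|d_L\|^2+\Pi X_L.$$

Given $d$, the two terms are independent, and $\|h\|^2/\|d_L\|^2\sim\chi_n^2$.

Condition on $(d,h)$, and rotate the input space so that $h$ points along the first axis. Write $X=(z,V)$, where $z$ is the first column. The rows outside $L$ are still standard Gaussian, and we may write

$$z_L=\frac{\|h\|}{\|d_L\|^2}d_L+\Pi g,\qquad V_L=\Pi V',$$

where $g$ and $V'$ are independent and standard Gaussian. In particular, $V$ is conditionally independent of $z$, whereas $S$ depends only on $(d,z)$.

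Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $p=2\Phi(1)-1$, define $q\approx0.6201$ by $p\Phi(q)=1/2$, and put

$$\begin{aligned}
a&=1-p+2\phi(1)\approx0.80125, & b&=(1-a)\Phi(q)\approx0.14556,\\
c&=2(\phi(0)-\phi(1))\phi(q)\approx0.10334, & v&=\tfrac12-pq\phi(q)\approx0.36066.
\end{aligned}$$

Since $\|d_L\|^2/m\to a$ and $d_L\cdot z_L=\|h\|$, the law of large numbers gives

$$d\cdot z/m\to\sqrt{a/\alpha},\qquad\|z\|^2/m\to1+1/\alpha. \tag{7}$$

The scores $\operatorname{sign}(d_i)z_i$ for $i\notin L$ are independent standard Gaussian variables given $d$. The cut-off for membership of $S$ therefore tends to $-q$, and

$$\|d_S\|^2/m\to b,\qquad d_S\cdot z_S/m\to c,\qquad\|z_S\|^2/m\to v. \tag{8}$$

Write $X_S^+d_S=(t,u)$, where $t$ is the first coordinate. This is the shortest solution of $tz_S+V_Su=d_S$. With $M=V_SV_S^\top$, minimising first over $u$ and then over $t$ gives

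$$\|u\|^2=(d_S-tz_S)^\top M^{-1}(d_S-tz_S),\qquad t=\frac{z_S^\top M^{-1}d_S}{1+z_S^\top M^{-1}z_S}.$$

Given $(d,h,z)$, the matrix $V_S$ is Gaussian, of size $(m/2)\times(n-1)$. Put $\nu=1/\alpha-1/2$. Applying (G3) to $d_S$, $z_S$ and $d_S+z_S$, and using Equation 8, yields

$$t\to\tau=\frac c{\nu+v},\qquad\|u\|^2\to\frac{b-2\tau c+\tau^2v}{\nu}. \tag{9}$$

Now $E_{\rm post}=\|d_T-tz_T-V_Tu\|^2$. Given $(d,h,z,V_S)$, the vector $V_Tu$ is $\|u\|$ times a standard Gaussian vector in a subspace of dimension $m/2-1$. Hence

$$E_{\rm post}/m=\|d_T-tz_T\|^2/m+\|u\|^2/2+o(1)$$

in probability. Subtracting Equation 8 from Equation 7 gives the limits of $d_T\cdot z_T/m$ and $\|z_T\|^2/m$. With $\omega=1/(2\nu)=\alpha/(2-\alpha)$, we obtain $\delta(S)/m\to f$ and $\rho(S)\to\rho_\alpha$, where

$$f=2\tau\sqrt{a/\alpha}-\tau^2(1+1/\alpha)-\omega b-(1-\omega)(2\tau c-\tau^2v),\qquad\rho_\alpha=1-\frac f{1-b}. \tag{10}$$

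It remains to bound $f$. Write $\tau=\alpha\theta$, where $\theta=c/(1-\alpha(1/2-v))$ increases with $\alpha$ and lies in $[0.103,0.121]$. Since $4\theta c<b$,

$$\omega b+2(1-\omega)\tau c=\frac{\alpha\,(b+4(1-\alpha)\theta c)}{2-\alpha}\le\alpha b,$$

and so

$$f/\sqrt\alpha\ge2\theta\sqrt a-\sqrt\alpha\,\bigl((1+\alpha)\theta^2+b\bigr).$$

On this range, the right-hand side increases with $\theta$ for fixed $\alpha$, and decreases with $\alpha$ for fixed $\theta$. If $\alpha\le0.8$, it is at least its value at $(\theta,\alpha)=(0.103,0.8)$, which exceeds $0.036$. If $\alpha\ge0.8$, then $\theta\ge0.116$, and it is at least its value at $(0.116,1)$, which exceeds $0.035$. As $0.035/(1-b)>0.04$, this proves **Theorem 1**. ∎

### Choosing a Small Subset to Leave Out

For the lower bound, fix $T$ and put $N=n_1K$. By Equation 4, $\rho(S)$ is at least the squared sine of the angle between $D_T$ and $B_SD_S$ in $\mathbb R^N$. These vectors are independent and $D_T$ is isotropic, so this squared sine has a $\mathrm{Beta}((N-1)/2,1/2)$ distribution. For $0<y<1$, the substitution $s=ys'$ shows that

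$$\int_0^ys^{(N-3)/2}(1-s)^{-1/2}\,ds\le y^{(N-1)/2}\int_0^1s^{(N-3)/2}(1-s)^{-1/2}\,ds.$$

Hence

$$\mathrm P(\rho(S)\le y)\le y^{(n_1K-1)/2}. \tag{11}$$

The number of sets $T$ is $\exp(m\mathcal H(\varepsilon)+o(m))$, where

$$\mathcal H(\varepsilon)=-\varepsilon\ln\varepsilon-(1-\varepsilon)\ln(1-\varepsilon)<\varepsilon\ln(e/\varepsilon).$$

Summing Equation 11 over these sets, with $y=(\varepsilon/e)^{2/K}$, gives the lower bound.

For the upper bound, put $H=G^{-1}$ and $\kappa=\|G\|_{\rm op}\|H\|_{\rm op}$. Since $\alpha<1$, (G1) gives $\kappa\le\kappa_0(\alpha)$ with high probability. Block inversion gives $H_{TS}=-H_{TT}B_S$, and hence the usual cross-validation identity (see [17])

$$(HD)_T=H_{TT}(D_T-B_SD_S).$$

In particular, the residual when association $i$ alone is left out is $\ell_i=(HD)_i/H_{ii}$. We have $H_{ii}\le\|H\|_{\rm op}$ and $\|H_{TT}^{-1}\|_{\rm op}\le\|G\|_{\rm op}$. Therefore, for every $T$,

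$$E_{\rm post}\le\kappa^2\sum_{i\in T}\|\ell_i\|^2. \tag{12}$$

Among the associations with $\|d_i\|\ge1$, we leave out the $n_1$ with the smallest $\|\ell_i\|$.

Given $X$, the pair $(d_i,\ell_i)$ is distributed as $(g,g-s_ig')$, where $g,g'$ are independent standard Gaussian vectors in $\mathbb R^K$, and $s_i=\|B_{\{i\}^c}\|$. By Equation 5 and (G3), each $s_i^2$ is distributed as $\chi^2_{m-1}/\chi^2_{n-m+2}$, and so tends to $s^2=\alpha/(1-\alpha)$. The pair $(g,g-sg')$ has a continuous positive density. Thus there is $c_0=c_0(K,\alpha)>0$ such that

$$\mathrm P(\|g\|\ge2,\ \|g-sg'\|\le u)\ge c_0u^K\qquad(0<u\le1).$$

Suppose that $\varepsilon\le c_0/2$, and take $u=(2\varepsilon/c_0)^{1/K}$. Let $\psi(d,\ell)$ be a Lipschitz function with values in $[0,1]$, which equals 1 on $\{\|d\|\ge2,\|\ell\|\le u\}$ and vanishes outside $\{\|d\|\ge1,\|\ell\|\le2u\}$. Consider

$$\Psi=m^{-1}\sum_i\psi(d_i,\ell_i).$$

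Its mean given $X$ is the average of a bounded continuous function of the identically distributed $s_i$. This mean therefore converges in $L^1$ to $\mathrm E\,\psi(g,g-sg')\ge2\varepsilon$. The map $D\mapsto(\ell_i)_i$ has operator norm at most $\kappa$, so (G4) gives $\operatorname{var}(\Psi\mid X)=O(1/m)$ when $\kappa\le\kappa_0$.

Thus, with high probability, at least $n_1$ associations have $\|d_i\|\ge1$ and $\|\ell_i\|\le2u$. Our choice has $E_{\rm pre}\ge n_1$, and Equation 12 gives

$$\rho(S)\le4\kappa_0^2(2\varepsilon/c_0)^{2/K}.$$

If $\varepsilon>c_0/2$, then a fixed subset suffices, by Equation 6, after $C$ is enlarged. This proves **Theorem 2**. ∎

### The Case of Many Outputs

We need a comparison between quadratic forms and Gaussian variables. The following calculation is Chatterjee's interpolation [18], in the non-Gaussian form given by Nourdin, Peccati and Viens [19].

Let $A_1,\dots,A_N$ be fixed symmetric $m\times m$ matrices, and put $F_i=\operatorname{tr}(D^\top A_iD)-K\operatorname{tr}A_i$. Let $Y$ be an independent centred Gaussian vector, and put

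$$\Gamma_{ij}=2\|(A_i-A_j)D\|^2-\mathrm E(Y_i-Y_j)^2,\qquad\gamma=\mathrm E\max_{i,j}|\Gamma_{ij}|.$$

For $\beta>0$, define

$$\Lambda(t)=\beta^{-1}\,\mathrm E\ln\sum_i\exp\bigl(\beta(\sqrt t\,F_i+\sqrt{1-t}\,Y_i)\bigr),$$

and let $\pi_i$ be the $i$th term of the sum divided by the whole sum. Gaussian integration by parts gives $\mathrm E[F_i\pi_i]=\mathrm E\langle A_iD,\nabla_D\pi_i\rangle$, and $\nabla_DF_j=2A_jD$. Together with the corresponding formula for $Y$, this yields

$$\Lambda'(t)=\frac\beta2\sum_{i,j}\mathrm E\Bigl[(\pi_i\mathbf 1_{i=j}-\pi_i\pi_j)\bigl(2\langle A_iD,A_jD\rangle-\mathrm E\,Y_iY_j\bigr)\Bigr]=\frac\beta4\sum_{i,j}\mathrm E[\pi_i\pi_j\Gamma_{ij}].$$

Thus $|\Lambda(1)-\Lambda(0)|\le\beta\gamma/4$. Each of $\Lambda(1)$ and $\Lambda(0)$ exceeds the corresponding expected maximum by an amount in $[0,\beta^{-1}\ln N]$. Optimising over $\beta$ gives

$$\bigl|\mathrm E\max_iF_i-\mathrm E\max_iY_i\bigr|\le\sqrt{\gamma\ln N}. \tag{13}$$

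Now assume the conditions of Theorem 3, and put $\alpha_m=m/n$, so that $\alpha_m\to0$ and $K\alpha_m\to\lambda$. With high probability,

$$\|G-I\|_{\rm op}=O(\sqrt{\alpha_m}),\qquad\max_U\bigl|\|Z_U\|^2-|U||U^c|\bigr|=O(m^{3/2}),$$

where $U$ ranges over all nonempty proper subsets. The first statement is (G1) with $u=\sqrt m$. The second is (G2) with $x=m$, summed over fewer than $2^m$ subsets. We condition on such an $X$. All error terms below are uniform in $X$ and in the subsets.

By Equation 5, each of

$$K\|G_{U^cU}\|^2,\quad K\|B_U\|^2,\quad K\|Z_U\|^2/n\qquad\text{equals}\qquad\lambda|U||U^c|/m+o(m). \tag{14}$$

Under decay, put $A_S=Q_S$. Under drift, $R=-X\Xi$ is distributed as $G^{1/2}D$, and we put $A_S=G^{1/2}Q_SG^{1/2}$. In both cases, the family $(\delta(S))_S$ is distributed as $(\operatorname{tr}(D^\top A_SD))_S$. Under decay, $\operatorname{tr}A_S=-\|B_S\|^2$. Under drift,

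$$\operatorname{tr}A_S=2\operatorname{tr}(B_SG_{ST})-\operatorname{tr}(B_SG_{SS}B_S^\top)=\|Z_S\|^2/n.$$

Thus, for every half,

$$K\operatorname{tr}A_S=\begin{cases}-\lambda m/4+o(m)&\text{under decay},\\+\lambda m/4+o(m)&\text{under drift}.\end{cases} \tag{15}$$

Let $\sigma_i=1$ on $S$ and $\sigma_i=-1$ on $T$. Let $A_S^\circ$ have entries $G_{ij}(1-\sigma_i\sigma_j)/2$, so that it retains only the blocks $G_{TS}$ and $G_{ST}$. The matrices $G_{TS}$, $G_{SS}^{-1}-I$ and $G^{1/2}-I$ all have operator norm $O(\sqrt{\alpha_m})$. Hence, for both mechanisms,

$$\|A_S^\circ\|_{\rm op}=O(\sqrt{\alpha_m}),\qquad\|A_S-A_S^\circ\|_{\rm op}=O(\alpha_m). \tag{16}$$

Let $U$ be the symmetric difference of two halves $S$ and $S'$. The $(i,j)$ entry of $A_S^\circ-A_{S'}^\circ$ is $\pm G_{ij}$ if exactly one of $i,j$ lies in $U$, and is zero otherwise. Equations 14 and 16 give

$$2K\|A_S-A_{S'}\|^2=4K\|G_{U^cU}\|^2+O(Km\alpha_m^{3/2})=4\lambda|U||U^c|/m+o(m), \tag{17}$$

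where an empty block has norm zero. The leading term is exactly $\mathrm E(Y_S-Y_{S'})^2$ for

$$Y_S=\sqrt{\lambda/m}\,\sum_{i<j}g_{ij}\sigma_i\sigma_j.$$

The variable $2\|(A_S-A_{S'})D\|^2$ has the mean given in Equation 17. It is a weighted sum of $mK$ independent $\chi_1^2$ variables, with nonnegative weights of size $O(\alpha_m)$. Apply (G2) with $x=2m+y$, sum over at most $4^m$ pairs, and integrate over $y\ge0$. This shows that the expected largest deviation from the mean is

$$O(\alpha_mm\sqrt K)=O(m/\sqrt K)=o(m).$$

Thus $\gamma=o(m)$. Since $\ln N\le m\ln2$, Equations 2 and 13 give

$$\mathrm E\max_SF_S=mP_*\sqrt\lambda+o(m).$$

By (G4), the variance of $\max_SF_S$ is at most $4mK\max_S\|A_S\|_{\rm op}^2=O(m)$. Hence $\max_SF_S/m\to P_*\sqrt\lambda$. The same argument with $-A_S$ gives $\min_SF_S/m\to-P_*\sqrt\lambda$. Adding Equation 15 proves **Theorem 3**. ∎

### Subsets of Every Size

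We return to decay. For fixed $S$, Equation 4 gives $\delta(S)=2\langle D_T,B_SD_S\rangle-\|B_SD_S\|^2$. Given $(X,D_S)$, the probability that this is nonnegative is at most $\exp(-\|B_SD_S\|^2/8)$. Averaging yields

$$\mathrm P(\delta(S)\ge0)\le\mathrm E\det(I+B_S^\top B_S/4)^{-K/2}. \tag{18}$$

Since $(1+x/4)^4\ge1+x$, the right-hand side is at most $\mathrm E\det(I+B_S^\top B_S)^{-K/8}$. By Equation 5 and (G3), $\det(I+B_S^\top B_S)^{-1}$ is distributed as a product of independent $\mathrm{Beta}(a_i,n_1/2)$ variables, with $a_i=(n-i+1)/2$ for $1\le i\le n_2$. The logarithm of its moment of order $K/8$ is

$$-\sum_{i=1}^{n_2}\int_0^{K/8}\!\!\int_0^{n_1/2}(\ln\Gamma)''(a_i+x+y)\,dy\,dx,$$

where $\Gamma$ now denotes the gamma function. Using $(\ln\Gamma)''(x)\ge1/x$, followed by Jensen's inequality for $1/x$, we find that the right-hand side of Equation 18 is at most

$$\exp\left(-\frac{Kn_1n_2}{8n+4(n_1-n_2+1)+K}\right). \tag{19}$$

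For a half, the exponent is $-m/(32n/(Km)+O(1/m))$. Summing over at most $2^m$ halves proves **Corollary 1**. ∎

For Theorem 4(a), we show that the sum of the bounds in Equation 18 over all $S$ tends to zero. These bounds decrease with $K$, so we may take $K=\lceil(1+\eta)K_*\rceil$. Choose a small $u>0$, and then a small $\xi>0$ with $\mathcal H(\xi)<u^2/4$. There are three ranges of sizes.

*Suppose that $n_2\le\xi m$.* Apply (G1) to $Z_S$ and $X_S$, with deviation $u\sqrt m$. Except with probability $4e^{-u^2m/2}$, all $n_2$ singular values of $B_S$ are at least

$$\frac{\sqrt{1-\xi}-\sqrt\xi-u}{\sqrt{n/m}+\sqrt\xi+u}.$$

For small $u,\xi$ and large $m$, this is as close to $\sqrt\alpha$ as we wish. By the definition of $K_*$, the bound in Equation 18 is then at most $m^{-(1+\eta/2)n_2}+4e^{-u^2m/2}$. There are at most $e^{m\mathcal H(\xi)}$ such sets, so the second terms sum to $o(1)$.

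*Suppose that $n_1\le\xi m$.* For large $m$, the denominator in Equation 19 is at most $8n$. Since $\alpha/4\ge\ln(1+\alpha/4)$, the bound is at most

$$\exp\bigl(-Kn_1(1-\xi)m/(8n)\bigr)\le m^{-(1+\eta/2)n_1},$$

provided that $\xi$ is small enough.

*Suppose that $n_1,n_2>\xi m$.* Then Equation 19 is at most $e^{-c'm\ln m}$ for some $c'>0$.

There are at most $m^k$ subsets of size $k$. The total is therefore at most

$$2\sum_{k\ge1}m^{-\eta k/2}+2^me^{-c'm\ln m}+o(1)\to0,$$

which proves **Theorem 4(a)**. ∎

### Relearning a Single Association

Suppose that $1\le K\le(1-\eta)K_*$. Let $J$ consist of the first $k=\lfloor m^{1-\eta/2}\rfloor$ indices. For $j\in J$, put $\hat d_j=d_j/\|d_j\|$, and

$$y_j=\sum_{i\notin J}(d_i\cdot\hat d_j)\,x_i,\qquad y_j'=\sum_{i\in J\setminus\{j\}}(d_i\cdot\hat d_j)\,x_i.$$

The matrix $B_{\{j\}}$ is a column with entries $x_i\cdot x_j/\|x_j\|^2$, so that

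$$\frac{\delta(\{j\})}{\|d_j\|}=\frac{2x_j\cdot(y_j+y_j')}{\|x_j\|^2}-\|B_{\{j\}}\|^2\|d_j\|. \tag{20}$$

The norms involved have the distributions

$$\|x_j\|^2\sim\chi^2_n,\quad\|x_j\|^2\|B_{\{j\}}\|^2\sim\chi^2_{m-1},\quad\|y_j\|^2\sim\chi^2_{m-k}\chi^2_n,\quad\|y_j'\|^2\sim\chi^2_{k-1}\chi^2_n.$$

By (G2) with $x=2\ln m$, with high probability each chi-squared factor is $1+o(1)$ times its number of degrees of freedom, uniformly over $J$.

Put $g_j=x_j\cdot y_j/\|y_j\|$. Given $D$ and the inputs outside $J$, the $g_j$ are independent standard Gaussian variables. They are therefore also independent of $D$. Each $x_j\cdot y_j'/\|y_j'\|$ is standard Gaussian too, so with high probability all of these are at most $2\sqrt{\ln m}$ in absolute value. The contribution of $y_j'$ to Equation 20 is then $O(\sqrt{k\ln m/n})=o(1)$. Thus, with high probability and uniformly over $J$,

$$\delta(\{j\})/\|d_j\|=(2\sqrt\alpha+o(1))\,g_j-(\alpha+o(1))\|d_j\|+o(1).$$

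Fix $\zeta>0$, and put $\mu=(1+\zeta)\sqrt\alpha/2$. It suffices to find $j\in J$ with $g_j\ge\mu\|d_j\|+1$. These $k$ events are independent, and have a common probability $p_m$. For $x\ge0$,

$$\mathrm P(g_j\ge x+1)\ge\phi(x+2),\qquad(x+2)^2\le(1+\zeta)x^2+4(1+1/\zeta).$$

Hence, for a constant $c_\zeta>0$,

$$p_m\ge c_\zeta\,\mathrm E\exp\bigl(-(1+\zeta)\mu^2\|d_j\|^2/2\bigr)=c_\zeta\bigl(1+(1+\zeta)^3\alpha/4\bigr)^{-K/2}.$$

If $\zeta$ is small enough, then this is at least $c_\zeta m^{-1+3\eta/4}$. Therefore $kp_m\to\infty$, and at least one of the events occurs with high probability. This proves **Theorem 4(b)**. ∎
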